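# The Best Possible Remainder in IID Representations of Location-Scale Regression Estimators for Left Truncated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely the error of an estimator of $m$ or $\sigma$ in the model $Y=m(X)+\sigma(X)\epsilon$ can be approximated by a mean of centred iid terms. The response is left truncated by an independent variable whose support starts below that of $Y$. For a twice differentiable joint density, Aliouche, Sadki, and Benseradj (2026) state a uniform remainder of order $h^2+\log n/(nh)$, which is at best $(\log n/n)^{2/3}$. We show that this statement fails for a range of bandwidths: along a one-parameter family of truncation laws, no estimator has their linear term and a remainder $o_P(n^{-1/2})$, except on a null set of parameters. We then optimize over all estimators and all linear terms. Over a Hölder class of smoothness $\beta>1/2$, under uniform positivity conditions, the smallest root mean square of the uniform remainder has exact order $n^{-2\beta/(2\beta+1)}\log n$. This is $n^{-4/5}\log n$ for $\beta=2$. It is attained, without knowledge of the truncation law, by an estimator that pairs finer corrections with coarser pilots.

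**Keywords:** iid representation; L-functional; location-scale regression; minimax lower bound; random left truncation.

## 1. Introduction

A nonparametric regression estimator is often an ingredient of another statistic, such as a residual distribution function or a test. The usual way to analyse that statistic is to replace the estimation error by a mean of iid terms. The remainder of this replacement decides which bandwidths and smoothness conditions can be allowed. This method is central to the study of the location-scale model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

with $\epsilon$ independent of $X$. See Akritas and Van Keilegom (2001) for complete data and Van Keilegom and Akritas (1999) for censored data.

Remainders have mostly been studied one estimator at a time. Kiefer (1967) and Duttweiler (1973) found their exact order for sample quantiles. For local polynomial M-estimators with bandwidth $h$, Kong, Linton, and Xia (2010) obtained uniform stochastic remainders of order $(\log n/(nh))^{3/4}$ for quantiles and $\log n/(nh)$ for smooth losses.

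Under left truncation, $(X,Y)$ is recorded only when $Y$ is at least an independent variable $T$. Stute (1993) gave representations of the product-limit estimator of Lynden-Bell (1971). Ould-Saïd and Lemdani (2006) and Lemdani, Ould-Saïd, and Poulin (2009) used that estimator to weight kernel sums. Aliouche, Sadki, and Benseradj (2026), hereafter ASB, applied L-functionals to these sums to estimate $m$ and $\sigma$. Their Theorems 2 and 3 state iid representations with uniform remainder $O(h^2+\log n/(nh))$.

We determine how far such representations can be improved. For two derivatives and the best bandwidth, the answers are as follows.

| Linear term | Truncation law | Remainder | Source |
|---|---|---|---|
| that of ASB | unknown | not $o_P(n^{-1/2})$ | Theorem 1 |
| that of ASB, unsmoothed in $y$ | known | exact order $(\log n/n)^{18/25}$ | Theorem 2 |
| arbitrary | known or unknown | exact order $n^{-4/5}\log n$ | Theorems 3 and 4 |

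Each line concerns all estimators. The first holds at almost every member of a one-parameter family of laws, and it contradicts the stated bound of ASB. The other two are minimax statements about the root mean square of the uniform remainder, over the classes defined in Section 3. They also hold without truncation, and we know of no earlier version of them in that case either.

Several ideas come from earlier work.

- Klaassen (1987) showed that locally uniform asymptotic linearity forces the influence function to be estimable. Our main lower bound is a quantitative relative of that principle.
- The bias term is an instance of the bias-variance trade-off of Low (1995) and Derumigny and Schmidt-Hieber (2023). Using many disjoint blocks is standard for uniform loss (Stone 1982).
- The almost everywhere argument is that of Bahadur (1964).
- Pairing fine with coarse resolutions goes back to Smolyak (1963), and appears in statistics in Robins, Li, Tchetgen, and van der Vaart (2008). Our formula also resembles the paralinearization of Bony (1981).

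Section 2 defines the problem and the estimator. Section 3 lists the assumptions and results, Section 4 contains the proofs, and Section 5 concludes.

## 2. Model and estimators

Under $\mathbb P$, let $(X,Y)$ have density $f$ on $[0,1]\times[a,\infty)$. Write $v$ for the density of $X$ and $F(\cdot|x)$ for the conditional distribution function (df) of $Y$. Let $T$ be independent of $(X,Y)$ with df $G$, and put $\alpha=\mathbb P(T\le Y)$. The observations $Z_i=(X_i,Y_i,T_i)$, $1\le i\le n$, are iid with law $\mathbf P=\mathbb P(\cdot\,|\,T\le Y)$. The corresponding expectations are $\mathbb E$ and $\mathbf E$.

For a score function $J$, location and scale are defined by

$$m(x)=\int_0^1F^{-1}(s|x)J(s)\,ds,\qquad \sigma^2(x)=\int_0^1F^{-1}(s|x)^2J(s)\,ds-m^2(x).$$

The letter $\theta$ stands for either $m$ or $\sigma$. We fix a compact interval $\Omega\subset(0,1)$ of positive length and known numbers $a\le b<B$.

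An *iid representation* of an estimator $\tilde\theta$ is a decomposition

$$\tilde\theta(x)-\theta(x)=\frac1n\sum_{i=1}^n\psi(Z_i;x)+R_n(x),\qquad \mathbf E\psi(Z_1;x)=0,\quad \mathbf E\psi^2(Z_1;x)<\infty. \tag{2}$$

The function $\psi$ may depend in any way on $n$ and on the unknown law. The *size* of the remainder over a class $\mathcal Q$ of laws is

$$\sup_{\mathcal Q}\Big(\mathbf E\sup_{x\in\Omega}R_n^2(x)\Big)^{1/2},$$

with outer expectation if needed.

**The classical linear term.** Put $\pi_x(t)=1$ if $\theta=m$, and $\pi_x(t)=(t-m(x))/\sigma(x)$ if $\theta=\sigma$. Let $K_0$ be a df with compact support, possibly the point mass at zero. Set

$$I_x(y)=\int_a^B\{F(t|x)-\mathbb 1_{\{y\le t\}}\}J(F(t|x))\pi_x(t)\,dt,\qquad I_{x,h}(y)=\int I_x(y+hz)\,dK_0(z).$$

For a kernel $k$ and $k_h=h^{-1}k(\cdot/h)$, define

$$S_n(x)=\frac1n\sum_{i=1}^n\frac{\alpha}{G(Y_i)}\phi_h(X_i,Y_i)-\mathbb E\phi_h(X,Y),\qquad \phi_h(X,Y)=\frac{k_h(x-X)I_{x,h}(Y)}{v(x)}. \tag{3}$$

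This term has mean zero under $\mathbf P$. For scores vanishing near 0 and 1, it is exactly the linear term in Theorems 2 and 3 of ASB.

**The functionals.** Extend $J$ by $J(0)$ to the left of 0 and by $J(1)$ to the right of 1, and let $L(u)=\int_0^uJ$. Let $\mathbb B$ be the space of bounded Borel functions on $[a,\infty]$, with the supremum norm $\|\cdot\|$. For $\lambda,e\in\mathbb B$ and $q=1,2$, put $F_\lambda=\lambda/\lambda(\infty)$ and

$$\mu_q(\lambda)=a^q+\int_a^Bqt^{q-1}\{1-L(F_\lambda(t))\}\,dt,$$

$$\dot\mu_q(\lambda)[e]=\frac1{\lambda(\infty)}\int_a^Bqt^{q-1}J(F_\lambda(t))\{F_\lambda(t)e(\infty)-e(t)\}\,dt.$$

For the location, let $\Phi=\mu_1$ and $\dot\Phi=\dot\mu_1$. For the scale, let $\Phi=(\mu_2-\mu_1^2)^{1/2}$ and $\dot\Phi=(\dot\mu_2-2\mu_1\dot\mu_1)/(2\Phi)$. Undefined expressions are set to zero. Under Assumption (M1) below, $\Phi(\lambda)=\theta(x)$ whenever $\lambda$ is a positive multiple of $F(\cdot|x)$.

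**The estimator.** Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Define

$$\Gamma_n(y)=\frac1{n_1}\sum_{i\le n_1}\mathbb 1_{\{T_i\le y\wedge b,\ Y_i\ge b\}},\qquad \hat\lambda^h(t)=\frac1{n_2}\sum_{i>n_1}\frac{k_h(x-X_i)\mathbb 1_{\{Y_i\le t,\ T_i\le b\}}}{\Gamma_n(Y_i)}.$$

Given $h\le n^{-1/(2\beta+1)}$, let $N\ge0$ be the least integer with $2^Nh\ge n^{-1/(2\beta+1)}$. For $-N\le j\le N$, put $h_j=2^{N-j}h$ and $\hat\lambda_j=\hat\lambda^{h_j}$. Thus $h_N=h$ and $h_jh_{-j}=h_0^2$. Consider

$$\theta^\circ(x)=\Phi(\hat\lambda_0)+\sum_{j=1}^N\dot\Phi(\hat\lambda_{-j})[\hat\lambda_j-\hat\lambda_{j-1}]. \tag{4}$$

Each time the bandwidth of the correction is halved, that of its pilot is doubled. The estimator $\hat\theta(x)$ is obtained by clipping $\theta^\circ(x)$ to $[-n,n]$ and averaging over the $n$ cyclic shifts of the sample.

## 3. Assumptions and main results

Fix $\beta>0$, $c_0>0$ and a bounded integrable function $\bar f$. Let $\|\cdot\|_\beta$ be the Hölder norm, based on $\lceil\beta\rceil-1$ derivatives.

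**(A1)** The kernel $k$ is Lipschitz and supported in $[-1,1]$. It satisfies $\int k=1$ and $\int u^ik(u)\,du=0$ for integers $1\le i<\beta$.

**(A2)** $\|f(\cdot,y)\|_\beta\le\bar f(y)$ for all $y$. On $\Omega$, $v\ge c_0$ and $\sigma\ge c_0$.

**(A3)** $G(a)\ge c_0$ and $p_b:=\mathbb P(Y\ge b)\ge c_0$.

**(M1)** $J$ is a probability density on $[0,1]$, Lipschitz on an interval $[s_0,s_1]$ and zero elsewhere. For $x\in\Omega$, $F(B|x)\ge s_1$.

**(M2)** If $J$ jumps at $s\in(0,1)$, then $f(x,y)\ge c_0$ for $x\in\Omega$ and $|y-F^{-1}(s|x)|\le c_0$.

The kernel and the score are fixed throughout. We write $\mathcal P$ for the class of laws satisfying these conditions.

The minimax lower bounds use a smaller class $\mathcal P_0$. Fix $0<\varepsilon_0\le1/2$ and any $G$ with $G(a)>0$. Let $V$ be independent of $X$, with density proportional to $\{z(B-a-z)\}^\kappa$ on $[0,B-a]$, where $\kappa=\lceil\beta\rceil+2$. Then $\mathcal P_0$ consists of the laws with this $G$ and

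$$Y=B-(1-u(X))V,\qquad u\ge0,\qquad \|u\|_\beta+\|v-1\|_\beta\le\varepsilon_0. \tag{5}$$

This is model (1) with a known error law, and both $m$ and $\sigma$ are nonconstant affine functions of $u$. We take $c_0$ small enough, and $\bar f$ large enough on $[a,B]$, that $\mathcal P_0\subset\mathcal P$.

The letters $c,C$ denote positive constants depending only on the quantities fixed above. All bounds are for $n$ large enough. We write

$$r_n=n^{-2\beta/(2\beta+1)}\log n,\qquad H_n=(\log n/n)^{1/(2\beta+1)}.$$

**Remark 1.**

1. For $\beta=2$, the assumptions are uniform counterparts of those of ASB. They cover trimmed means, and the mean of a bounded response. The upper bounds do not use the structure (1).
2. When $\psi$ is arbitrary, some moment condition is needed. Otherwise a centred $\psi$ could equal any chosen constant outside a set of probability $n^{-3}$, and the estimator $\tilde\theta=0$ would eventually have zero remainder almost surely.

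### 3.1. Limits of the classical linear term

**Theorem 1.** *Fix a law in $\mathcal P$ with continuous $G$, and a point $x\in\Omega$ with*

$$D(x):=\mathbb E\{I_x(Y)\log G(Y)\mid X=x\}\ne0.$$

*Let $h\to0$ and $nh\to\infty$, and let $\tilde\theta$ be any sequence of estimators. Then, for Lebesgue almost every $\nu>0$, when $G$ is replaced by $G^\nu$ in the model and in (3),*

$$\tilde\theta(x)-\theta(x)-S_n(x)\quad\text{is not}\quad o_P(n^{-1/2}).$$

For $\theta=m$, the quantity $D(x)$ is the covariance of two nondecreasing functions of $Y$. It is therefore positive unless $G(Y)$ is constant given $X=x$.

**Remark 2 (a counterexample).** Let $X$ and $Y$ be independent, with $C^\infty$ densities on $\mathbb R$ that are positive exactly on $(0,1)$ and $(1,3)$. Let $Y$ be symmetric about 2, with lower quartile $y_0$. Take $J=2\cdot\mathbb 1_{[1/4,3/4]}$ and $G$ uniform on $[0,y_0]$. The assumptions of ASB hold for every $G^\nu$.

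On $\{Y<y_0\}$, where $\log G(Y)<0$, the function $I_x$ is constant. It equals its minimum there for $\theta=m$, and its maximum for $\theta=\sigma$. Since $I_x(Y)$ is centred and nonconstant, $D(x)\ne0$ in both cases.

Theorems 2 and 3 of ASB would give a remainder $o(n^{-1/2})$ whenever $n^{-1/2}\log n\ll h\ll n^{-1/4}$. They are therefore false in this range. The terms of order $n^{-1/2}$ in their displays (25) and (27) are missing from their final bound. This omission does not affect their asymptotic normality results.

Even when $G$ is known, the classical linear term imposes a limit.

**Theorem 2.** *Let $nh/\log n\to\infty$ and $h\le H_n$. With the linear term $S_n$, the remainder of every estimator has size at least*

$$c\Big\{h^\beta+H_n^\beta\Big(\frac{\log n}{nh}\Big)^{1/2}\Big\} \tag{6}$$

*over $\mathcal P_0$. If $K_0$ is the point mass at zero, an estimator using $G$ attains this order over all members of $\mathcal P$ with that truncation law.*

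The minimum of (6) over $h$ has order $(\log n/n)^{\beta(4\beta+1)/(2\beta+1)^2}$. For $\beta=2$ the exponent is $18/25$.

### 3.2. The optimal representation

**Theorem 3.** *Let $\beta>1/2$. There is a constant $C_*\ge1$ such that, for*

$$C_*n^{-2/(2\beta+1)}\le h\le n^{-1/(2\beta+1)},$$

*the estimator $\hat\theta$ has a representation (2) with $\mathbf E\psi^2\le C/h$ whose remainder has size at most $C(h^\beta+r_n)$ over $\mathcal P$. Moreover, under each law in $\mathcal P$,*

$$\sup_{x\in\Omega}|R_n(x)|=O(h^\beta+r_n)\qquad\mathbf P\text{-a.s.}$$

**Theorem 4.** *Let $\beta>0$, and consider any estimator with any representation (2).*

*(a) The remainder has size at least $cr_n$ over $\mathcal P_0$.*

*(b) Suppose $\mathbf E\psi^2\le C_1/h$ for all $x\in\Omega$ and all laws in $\mathcal P_0$, where $0<h\le H_n$. Then the size is also at least $ch^\beta$, with $c$ depending on $C_1$.*

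Let $\mathcal R_n(h)$ be the infimum of the size over $\mathcal P$, among all estimators and representations satisfying $\mathbf E\psi^2\le1/h$ throughout. The value $h=0$ means no constraint. Apply Theorem 4, and Theorem 3 with bandwidth $\max(Ch,C_*n^{-2/(2\beta+1)})$, to obtain the following.

**Corollary 3.2.1.** *If $\beta>1/2$, $h\ge0$ and $nh^{2\beta+1}\to0$, then*

$$\mathcal R_n(h)\asymp h^\beta+n^{-2\beta/(2\beta+1)}\log n.$$

*For $\beta>0$, we have $\mathcal R_n(0)=o(n^{-1/2})$ if and only if $\beta>1/2$.*

**Remark 3.** In this range of bandwidths, the usual term $\log n/(nh)$ can thus be replaced by its value at $h=n^{-1/(2\beta+1)}$, and by nothing smaller.

A remainder $o(n^{-1/2})$ is what root-$n$ applications typically need. The bound $h^\beta+\log n/(nh)$ gives it only for $\beta>1$, and (6) only for $\beta>(1+\sqrt5)/4$.

### 3.3. Asymptotic normality

Except at the smallest bandwidths, the improved remainder has no first-order cost.

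**Corollary 3.3.1.** *Let $\beta>1/2$, and fix a law in $\mathcal P$ with $G(b)=1$. If $nh^{2\beta+1}\to0$ and $hn^{2/(2\beta+1)}\to\infty$, then for $x\in\Omega$,*

$$\sqrt{nh}\,\{\hat\theta(x)-\theta(x)\}\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac{\alpha\int k^2}{v^2(x)}\int I_x^2(y)\frac{f(x,y)}{G(y)}\,dy\Big).$$

These are the variances in Theorems 4 and 5 of ASB.

### 3.4. The conditional mean

Take $J\equiv1$ and $Y\le B$. Write $\hat v_j=\hat\lambda_j(\infty)$ and $\hat g_j=\int t\,d\hat\lambda_j(t)$, so that $\hat m_j=\hat g_j/\hat v_j$ is a weighted Nadaraya-Watson estimator. Formula (4) becomes

$$\hat m_0+\sum_{j=1}^N\frac{(\hat g_j-\hat g_{j-1})-\hat m_{-j}(\hat v_j-\hat v_{j-1})}{\hat v_{-j}}.$$

Since $G(a)=1$ is allowed, Theorems 2–4 include ordinary regression with complete data and unknown design density.

## 4. Proofs

### 4.1. An unknown truncation law

**Proof of Theorem 1.** Index by $\nu$ the quantities belonging to $G^\nu$. Let $\nu$ range over a compact interval $\mathcal K\subset(0,\infty)$, and put $\nu'=\nu+n^{-1/2}$. The estimates below are uniform on $\mathcal K$.

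The weight $\rho_\nu(y)=\alpha_\nu G(y)^{-\nu}$ has bounded first and second derivatives in $\nu$, uniformly for $y\ge a$. The centring constant in (3) does not depend on $\nu$. Hence

$$\sqrt n\,(S_{n,\nu'}-S_{n,\nu})=\frac1n\sum_{i=1}^n\sqrt n\,(\rho_{\nu'}-\rho_\nu)(Y_i)\,\phi_h(X_i,Y_i).$$

Under $\mathbf P_\nu$ this has variance $O(1/(nh))$. Its mean is

$$\mathbb E\big[\sqrt n\,(\rho_{\nu'}/\rho_\nu-1)(Y)\,\phi_h(X,Y)\big]\longrightarrow\mathbb E\big[\{\partial_\nu\log\alpha_\nu-\log G(Y)\}I_x(Y)\mid X=x\big]=-D(x).$$

Here we used (A2) and the fact that $I_x$ is bounded, Lipschitz and conditionally centred.

Define

$$E_{n,\nu}=\{\sqrt n\,|\tilde\theta(x)-\theta(x)-S_{n,\nu}|>|D(x)|/3\},\qquad g_n(\nu)=\mathbf P_\nu(E_{n,\nu}).$$

Since $\theta(x)$ does not depend on $\nu$, the preceding limit gives $\mathbf P_\nu(E_{n,\nu}\cup E_{n,\nu'})\to1$.

The laws $\mathbf P_\nu$, $\nu>0$, form an exponential family with statistic $\log G(T)$. The chi-square divergence between $\mathbf P_\nu$ and $\mathbf P_{\nu'}$ is therefore $O(1/n)$. By the Cauchy-Schwarz inequality, $\mathbf P_\nu(E_{n,\nu'})\le Cg_n(\nu')^{1/2}$. It follows that

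$$g_n(\nu)+g_n(\nu+n^{-1/2})\ge c\qquad(\nu\in\mathcal K),$$

where $c$ may depend on $\mathcal K$.

Let $A=\{\nu\in\mathcal K:g_n(\nu)\to0\}$, which is measurable. Integration gives

$$c\,|A\cap(A-n^{-1/2})|\le2\int_Ag_n\longrightarrow0.$$

The left side tends to $c|A|$, by continuity of translation in $L^1$. Thus $|A|=0$. □

### 4.2. Upper bounds

Put

$$f_h(x,y)=\int k_h(x-x')f(x',y)\,dx',\qquad \lambda^h(t)=p_b^{-1}\int_a^tf_h(x,y)\,dy.$$

For $h=0$ we use $f$ itself, so that $\Phi(\lambda^0)=\theta(x)$. For $x\in\Omega$ and small $h$, Taylor's formula gives

$$|f_h(x,y)-f(x,y)|\le Ch^\beta\bar f(y),\qquad \|\lambda^h-\lambda^0\|\le Ch^\beta. \tag{7}$$

**Lemma 1.** *There are $\eta,h_*\in(0,1)$ such that the following hold uniformly over $\mathcal P$, $x\in\Omega$, $0\le h,h'\le h_*$ and $\|e\|\le\eta$:*

$$\|\lambda^h-\lambda^{h'}\|\le\eta,\qquad\|\dot\Phi(\lambda^h)\|\le C,\qquad\|\dot\Phi(\lambda^h+e)-\dot\Phi(\lambda^h)\|\le C\|e\|,$$

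$$|\Phi(\lambda^h+e)-\Phi(\lambda^h)-\dot\Phi(\lambda^h)[e]|\le C\|e\|^2.$$

*Proof.* Write $\lambda=\lambda^h$. For small $\eta$ and $h_*$, the number $(\lambda+e)(\infty)$ is bounded away from zero. Hence

$$F_{\lambda+e}-F_\lambda=\frac{e-F_\lambda e(\infty)}{\lambda(\infty)}+O(\|e\|^2)\quad\text{in }\mathbb B.$$

Let $s$ be a jump of $J$. By (M2) and (7), $F_\lambda$ has derivative at least $c$ within distance $c_0$ of $F^{-1}(s|x)$. Outside that interval $|F_\lambda-s|\ge c$, because $F(\cdot|x)$ is monotone and within $Ch^\beta$ of $F_\lambda$. So the set $\{t\in[a,B]:|F_\lambda(t)-s|\le r\}$ has measure at most $Cr$. As $J$ is Lipschitz between its jumps,

$$\int_a^B\sup_{|z|\le r}|J(F_\lambda(t)+z)-J(F_\lambda(t))|\,dt\le Cr.$$

Also,

$$|L(u+z)-L(u)-J(u)z|\le|z|\sup_{|z'|\le|z|}|J(u+z')-J(u)|.$$

These three displays prove the bounds for $\mu_1$ and $\mu_2$. They pass to the scale functional because $\mu_2-\mu_1^2\ge c_0^2/2$ on the sets considered. Finally, decrease $h_*$ so that (7) gives the first inequality. □

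For a bounded function $\omega(y,t)$, define

$$\hat\Lambda^h(\omega)=\frac1{n_2}\sum_{i>n_1}k_h(x-X_i)\mathbb 1_{\{Y_i\le\cdot\}}\omega(Y_i,T_i),\qquad\Lambda^h(\omega)=\mathbf E\hat\Lambda^h(\omega).$$

The next lemma shows that all bandwidths together cost only one logarithm.

**Lemma 2.** *Let $(h_j)$ be a geometric sequence of ratio $1/2$ in $[\log n/n,h_*]$, and let $|\omega|\le1$. With probability at least $1-Cn^{-6}$,*

$$\sup_{x\in\Omega}\sum_jnh_j\|(\hat\Lambda^{h_j}-\Lambda^{h_j})(\omega)\|^2\le C\log n.$$

*Proof.* We use Talagrand's inequality in the form of Bousquet (2002). Let $S$ be the supremum of $|\sum_i\varphi(Z_i)|$, a sum of at most $n$ terms, over a countable class of centred functions bounded by $U$ with variances at most $\varsigma^2$. Then

$$\mathbf P\big(S>2\mathbf ES+\sqrt{2n\varsigma^2z}+2Uz\big)\le e^{-z}.$$

Fix $x$. Apply this to the centred versions of

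$$\sum_jc_jh_j^{1/2}k_{h_j}(x-X)\mathbb 1_{\{Y\le t_j\}}\omega(Y,T),$$

where the $c_j$ are rational with $\sum c_j^2\le1$, and the $t_j$ are rational or infinite. For this class,

$$S^2=n_2^2\sum_jh_j\|(\hat\Lambda^{h_j}-\Lambda^{h_j})(\omega)\|^2.$$

We may take $U=C(n/\log n)^{1/2}$. The observed covariate density is bounded, so the variances are at most

$$C\sum_{j,l}|c_jc_l|\frac{h_j\wedge h_l}{\sqrt{h_jh_l}}=C\sum_{j,l}|c_jc_l|2^{-|j-l|/2}\le C.$$

To bound $\mathbf ES^2$, treat each $j$ separately. Symmetrize, order the observations by $Y_i$, and apply Doob's inequality to the Rademacher partial sums. Each $j$ contributes at most $Cn$, so $\mathbf ES^2\le Cn\log n$.

Taking $z=8\log n$ proves the bound at $x$ with probability at least $1-n^{-8}$. The square root of the sum in the lemma is Lipschitz in $x$, with constant at most $Cn^2$. A union bound over a grid of mesh $n^{-2}$ completes the proof. □

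**Proof of Theorem 3.** Take $C_*=4/h_*$. Then $h_{-N}=h_0^2/h\le h_*$ and $N\le C\log n$. Also $nh/\log n\to\infty$, because $\beta>1/2$. Write $\lambda_j,\Lambda_j,\hat\Lambda_j$ for the quantities at bandwidth $h_j$. All bounds are uniform over $\Omega$ and $\mathcal P$.

*Step 1: the deterministic error.* Let $\bar\theta$ be (4) with each $\hat\lambda_j$ replaced by $\lambda_j$. By Lemma 1 and (7),

$$|\Phi(\lambda_j)-\Phi(\lambda_{j-1})-\dot\Phi(\lambda_{-j})[\lambda_j-\lambda_{j-1}]|\le Ch_{-j}^\beta h_j^\beta=Ch_0^{2\beta}.$$

Summing over $j$ gives

$$|\bar\theta-\theta(x)|\le C(h^\beta+Nh_0^{2\beta})\le C(h^\beta+r_n). \tag{8}$$

*Step 2: the stochastic errors.* The mean of $\Gamma_n(y)$ is $\Gamma(y)=p_bG(y\wedge b)/\alpha$, which is at least $c_0^2$ for $y\ge a$. Put

$$\omega_0=\frac{\mathbb 1_{\{t\le b\}}}{\Gamma(y)},\qquad\gamma_n=\frac{\mathbb 1_{\{t\le b\}}}{\Gamma_n(y)}-\omega_0,\qquad\gamma_n^0=-\mathbb 1_{\{t\le b\}}\frac{(\Gamma_n-\Gamma)(y)}{\Gamma^2(y)}.$$

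Then $\Lambda_j(\omega_0)=\lambda_j$. By the Dvoretzky-Kiefer-Wolfowitz inequality, with probability at least $1-n^{-6}$,

$$\|\gamma_n\|\le C(\log n/n)^{1/2},\qquad\|\gamma_n-\gamma_n^0\|\le C\log n/n.$$

Decompose

$$d_j:=\hat\lambda_j-\lambda_j=e_j+e_j'+\Lambda_j(\gamma_n),\qquad e_j=(\hat\Lambda_j-\Lambda_j)(\omega_0),\quad e_j'=(\hat\Lambda_j-\Lambda_j)(\gamma_n).$$

Apply Lemma 2 to $\omega_0$, and to $\gamma_n$ conditionally on the first $n_1$ observations. Use also $\|\Lambda_j(\gamma_n)\|\le C\|\gamma_n\|$ and $\sum_j h_j\le2$. On an event of probability at least $1-Cn^{-6}$, we obtain

$$\sum_{|j|\le N}nh_j\|d_j\|^2\le C\log n,\qquad\|e_j'\|\le\frac{C\log n}{n\sqrt{h_j}}. \tag{9}$$

In particular $\max_j\|d_j\|\le\eta$ on this event.

*Step 3: linearization.* Define the linear map

$$\mathcal A(d)=\dot\Phi(\lambda_0)[d_0]+\sum_{j=1}^N\dot\Phi(\lambda_{-j})[d_j-d_{j-1}].$$

By Lemma 1,

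$$|\theta^\circ-\bar\theta-\mathcal A(d)|\le C\|d_0\|^2+C\sum_{j=1}^N\|d_{-j}\|\big(\|d_j\|+\|d_{j-1}\|+h_j^\beta\big).$$

Put $z_j=(nh_j)^{1/2}\|d_j\|$. We have $h_jh_{-j}=h_0^2$, and $h_j^\beta\le C(nh_j)^{-1/2}$ for $j\ge0$. The right side is therefore at most

$$\frac C{nh_0}\Big\{z_0^2+\sum_{j=1}^Nz_{-j}(z_j+z_{j-1}+1)\Big\}\le\frac C{nh_0}\Big(N+\sum_jz_j^2\Big)\le Cr_n.$$

By (9), $|\mathcal A(e')|\le C\log n/(n\sqrt h)\le Cr_n$. By (7), $\|\Lambda_j(\omega)-\Lambda_{j-1}(\omega)\|\le Ch_j^\beta\|\omega\|$, and so $|\mathcal A(\Lambda(\omega))|\le C\|\omega\|$ for every bounded $\omega$. We may thus replace $\gamma_n$ by $\gamma_n^0$ at a cost of $C\log n/n$. Together with (8), this gives

$$\theta^\circ(x)-\theta(x)=\mathcal A(e)+\mathcal A(\Lambda(\gamma_n^0))+O(h^\beta+r_n). \tag{10}$$

*Step 4: the iid form.* By linearity,

$$\mathcal A(e)=\frac1{n_2}\sum_{i>n_1}\psi_1(Z_i;x),\qquad\mathcal A(\Lambda(\gamma_n^0))=\frac1{n_1}\sum_{i\le n_1}\psi_2(Z_i;x),$$

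with deterministic centred functions $\psi_1,\psi_2$. They satisfy

$$|\psi_2|\le C,\qquad|\psi_1|\le C/h,\qquad(\mathbf E\psi_1^2)^{1/2}\le C\sum_{j=0}^Nh_j^{-1/2}\le Ch^{-1/2}.$$

On the event of Step 2, $\theta^\circ$ is bounded by a constant, so clipping has no effect. Averaging (10) over the cyclic shifts gives (2) with $\psi=\psi_1+\psi_2$.

Outside an event of probability $Cn^{-5}$, we have $\sup_\Omega|R_n|\le C(h^\beta+r_n)$. On that event, $\sup_\Omega|R_n|\le Cn$. The bound on the size follows, and the Borel-Cantelli lemma gives the almost sure bound. □

**Proof of Corollary 3.3.1.** We have $\sqrt{nh}\,(h^\beta+r_n)\to0$, and $\psi_2$ is bounded. Replace each derivative in $\mathcal A$ by $\dot\Phi(\lambda^0)$. This changes $\psi_1$ by at most $Ch_{-N}^\beta h^{-1/2}=o(h^{-1/2})$ in $L^2(\mathbf P)$.

The sum then telescopes. Since $G(b)=1$, the resulting linear term is (3) with $K_0$ the point mass at zero. Its variance, multiplied by $nh$, tends to the stated limit by (A2). The normalized summands are $O((nh)^{-1/2})$, so Lindeberg's theorem applies. □

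**Proof of the upper bound in Theorem 2.** Redefine $\hat\lambda^h$ using all observations, with the weight $1/G(Y_i)$ and no restriction on $T_i$. Lemmas 1 and 2 remain valid, with $\alpha\in[c_0,1]$ in place of $p_b$. Put $\zeta_n=(\log n/(nh))^{1/2}$, so that $\zeta_n\ge H_n^\beta$. With probability at least $1-Cn^{-6}$, uniformly on $\Omega$,

$$\|\hat\lambda^{H_n}-\lambda^0\|\le CH_n^\beta,\qquad\|\hat\lambda^h-\lambda^0\|\le C\zeta_n.$$

By Lemma 1 and (7),

$$\Phi(\hat\lambda^{H_n})+\dot\Phi(\hat\lambda^{H_n})[\hat\lambda^h-\hat\lambda^{H_n}]=\theta(x)+\dot\Phi(\lambda^0)[\hat\lambda^h-\lambda^h]+O(h^\beta+H_n^\beta\zeta_n).$$

The middle term on the right is $S_n(x)$. Clip the left side to $[-n,n]$, and treat the exceptional event as in Step 4. □

### 4.3. Lower bounds

We work in $\mathcal P_0$. An affine change of the estimator and of $\psi$ lets us take $u(x)$ as the target. Let $\delta<\infty$ be the size of the remainder.

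For a constant $u\in[0,1/2]$, let $\varphi_u$ be the density of $B-(1-u)V$, and let $\alpha(u)=\int G\varphi_u$. The observed conditional density of $(Y,T)$, with respect to $dy\,dG(t)$, is

$$q_u(y,t)=\mathbb 1_{\{t\le y\}}\varphi_u(y)/\alpha(u).$$

The function $\alpha(u)$ is bounded below and has $\lceil\beta\rceil$ bounded derivatives. The support of $\varphi_u$ shrinks as $u$ grows. On that support, with $z=(B-y)/(1-u)$,

$$\partial_u\log\varphi_u(y)=\frac1{1-u}\Big(1+\kappa-\frac{\kappa z}{B-a-z}\Big).$$

This score is bounded above, and its second moment is bounded because $\kappa>1$. Hence $q_u\le Cq_0$, $\partial_uq_u\le Cq_0$ and $\int(\partial_uq_u)^2/q_0\le C$. For $u'\le u$, it follows that

$$q_u-q_{u'}\le C(u-u')q_0,\qquad\int\frac{(q_u-q_{u'})^2}{q_0}\le C(u-u')^2. \tag{11}$$

Given $\ell>0$, place $M=\lfloor|\Omega|/(2\ell)\rfloor$ disjoint open blocks of length $2\ell$ in $\Omega$, with centres $x_1,\dots,x_M$. A *state* is a pair $\mathsf s=(w,u)$ of functions on $\mathbb R$ such that $w-1$ and $u$ vanish outside $(-\ell,\ell)$, and

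$$\int(w-1)=0,\qquad u\ge0,\qquad\|w-1\|_\beta+\|u\|_\beta\le\varepsilon_1.$$

The state is *flat* if $u=0$. Its local density is $p_{\mathsf s}(z,y,t)=w(z)q_{u(z)}(y,t)$, for $|z|<\ell$.

Assign a state to each block, and use the density $q_0$ outside the blocks. If $\varepsilon_1\le1/2$ is a small enough constant, the result is the observed density of a member of $\mathcal P_0$. Its latent covariate density is proportional to $w/\alpha(u)$.

Let $\mathbb H$ be the space of functions $g(z,y,t)$, $|z|<\ell$, with $\int g=0$ and $\|g\|_*^2:=\int g^2/q_0<\infty$. Write $g^{(l)}$ for $g$ translated to block $l$.

**Lemma 3.** *Let $\mathcal S$ be a finite set of states, and suppose $|\mathcal S|e^{2n\varrho^2}\le M$. Assign to the blocks independent uniform states $\mathsf s_1,\dots,\mathsf s_M$ from $\mathcal S$. For flat $\mathsf s\in\mathcal S$, define a linear functional on $\mathbb H$ by*

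$$A_{\mathsf s}(g)=\frac1M\sum_{l=1}^ME\Big[\int\psi(\cdot\,;x_l)\,g^{(l)}\ \Big|\ \mathsf s_l=\mathsf s\Big], \tag{12}$$

*where $\psi$ belongs to the randomly assembled law.*

*(i) If $\mathsf s'=(w,u)\in\mathcal S$ and $\|p_{\mathsf s'}-p_{\mathsf s}\|_*\le\varrho$, then*

$$|A_{\mathsf s}(p_{\mathsf s'}-p_{\mathsf s})-u(0)|\le4\delta.$$

*(ii) Let $\mathsf s'\in\mathcal S$ be flat, with $\|p_{\mathsf s'}-p_{\mathsf s}\|_*\le\varrho/2$. If $g\in\mathbb H$, $\|g\|_*\le\varrho/2$ and $p_{\mathsf s}+g\ge0$, then*

$$|A_{\mathsf s}(g)-A_{\mathsf s'}(g)|\le8\delta.$$

*Proof.* For a local density $p$, overwrite block $l$ by $p$ and take the mean of the estimator at $x_l$. Average this mean over the other states and over $l$, and call the result $\mathcal E(p)$.

Taking expectations in (2) gives

$$|\mathcal E(p_{\mathsf s'})-u(0)|\le\delta\qquad\text{for every }\mathsf s'=(w,u)\in\mathcal S. \tag{13}$$

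We claim that, for flat $\mathsf s$,

$$|\mathcal E(p_{\mathsf s}+g)-A_{\mathsf s}(g)|\le2\delta\qquad\text{if }\|g\|_*\le\varrho\text{ and }p_{\mathsf s}+g\ge0. \tag{14}$$

Fix an assignment, with observed density $P$. For blocks with $\mathsf s_l=\mathsf s$, put

$$\mathcal L_l=\prod_{i=1}^n(1+g^{(l)}/P)(Z_i)\ge0.$$

Since $\int g=0$, the blocks are disjoint, and $p_{\mathsf s}\ge q_0/2$, we have

$$\mathbf E\mathcal L_l=1,\qquad\mathbf E\mathcal L_l\mathcal L_{l'}=1\quad(l\ne l'),\qquad\mathbf E\mathcal L_l^2\le e^{2n\varrho^2}.$$

Moreover $\mathbf E[\mathcal L_l\,\psi(Z_i;x_l)]=\int\psi(\cdot\,;x_l)g^{(l)}$. Multiply (2) by $\mathcal L_l$ and average over both states and data. This gives

$$|\mathcal E(p_{\mathsf s}+g)-A_{\mathsf s}(g)|\le E\Big[\bar{\mathcal L}\sup_\Omega|R_n|\Big],\qquad\bar{\mathcal L}=\frac{|\mathcal S|}M\sum_l\mathbb 1_{\{\mathsf s_l=\mathsf s\}}\mathcal L_l.$$

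As $E\bar{\mathcal L}^2\le1+|\mathcal S|e^{2n\varrho^2}/M\le2$, the Cauchy-Schwarz inequality proves (14).

Part (i) follows from (13) and (14). For (ii), consider $\mathcal E(p_{\mathsf s}+g)-\mathcal E(p_{\mathsf s})$. By (14) at $\mathsf s$, it is within $4\delta$ of $A_{\mathsf s}(g)$. By (14) at $\mathsf s'$, applied to $p_{\mathsf s}-p_{\mathsf s'}+g$ and to $p_{\mathsf s}-p_{\mathsf s'}$, it is within $4\delta$ of $A_{\mathsf s'}(g)$. □

From now on $\varrho^2=c_1\log n/n$, where $c_1>0$ is small and depends only on $\beta$. Let $\chi_1,\chi_2$ be smooth functions supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$, with $\chi_1\ge0$ and $\int\chi_2=0$. Let $\varepsilon>0$ be a small constant.

**Proof of Theorem 4(a).** Put $N=\lfloor c_1\log n\rfloor$, $h_j=2^{-j}n^{-1/(2\beta+1)}$ and $\ell=h_{-N}$.

*Step 1: the states.* For $\tau\in[0,1]^N$ and $\xi\in\{0,1\}^N$, define

$$w_\tau(z)=1+\varepsilon\sum_{j=1}^N\tau_jh_{-j}^\beta\chi_2(z/h_{-j}),\qquad u_\xi(z)=\varepsilon\sum_{j=1}^N\xi_jh_j^\beta\chi_1(z/h_j).$$

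In each sum, the derivatives of the terms live on non-overlapping dyadic annuli. For $\beta>1$ this bounds the Hölder norms of $w_\tau-1$ and $u_\xi$ by $C\varepsilon$. For $\beta\le1$ the same bound follows by integrating the derivative, which is at most $C\varepsilon|z|^{\beta-1}$ in absolute value. So these pairs are states if $\varepsilon$ is small.

Let $\mathcal S$ contain all $(w_{\xi'},u_\xi)$ with $\xi,\xi'\in\{0,1\}^N$. In addition, join every two of the flat states $(w_\xi,0)$ by a segment. Divide it into the least number of equal parts of $\|\cdot\|_*$-length at most $\varrho/2$, and add the division points to $\mathcal S$. Then

$$|\mathcal S|\le C4^N2^{N(\beta+1/2)},\qquad M\ge c2^{-N}n^{1/(2\beta+1)}.$$

For small $c_1$, Lemma 3 applies and $\varrho h_N^{-1/2}\to0$. Write $A_\tau$ for the functional at $(w_\tau,0)$.

*Step 2: the required slopes.* Put $U(\xi)=u_\xi(0)$ and $W(\tau)=w_\tau(0)\in[1,2]$. Let $\xi^{[j]}=(\xi_1,\dots,\xi_j,0,\dots,0)$, and set

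$$g_j^\xi=q_{u_{\xi^{[j]}}}-q_{u_{\xi^{[j-1]}}}.$$

This element of $\mathbb H$ depends only on $\xi_1,\dots,\xi_j$. By (11),

$$\|g_j^\xi\|_*\le Ch_j^{\beta+1/2},\qquad g_j^\xi\le Ch_j^\beta q_0. \tag{15}$$

The function $w_{\xi'}$ is constant on the support of $u_\xi$. Therefore

$$p_{(w_{\xi'},u_\xi)}-p_{(w_{\xi'},0)}=W(\xi')\sum_jg_j^\xi.$$

The norm of this difference is at most $Cn^{-1/2}\le\varrho$. Lemma 3(i) gives

$$\Big|\sum_{j=1}^NA_{\xi'}(g_j^\xi)-\frac{U(\xi)}{W(\xi')}\Big|\le4\delta. \tag{16}$$

*Step 3: the slopes change slowly.* Suppose two vertices $\tau,\tau'\in\{0,1\}^N$ agree in all coordinates after the $j$th. The segment between their flat states has length at most $Ch_{-j}^{\beta+1/2}$. It thus has at most $1+Ch_{-j}^{\beta+1/2}/\varrho$ parts.

On each part, apply Lemma 3(ii) to

$$g=-c\varrho h_j^{-\beta-1/2}g_j^\xi.$$

By (15), $\|g\|_*\le\varrho/2$ for small $c$, and $g\ge-C\varrho h_N^{-1/2}q_0\ge-q_0/2$. The hypotheses of the lemma therefore hold. Since $(h_jh_{-j})^{\beta+1/2}=1/n$, we obtain

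$$|A_\tau(g_j^\xi)-A_{\tau'}(g_j^\xi)|\le C\delta\,\frac{h_j^{\beta+1/2}}\varrho\Big(1+\frac{h_{-j}^{\beta+1/2}}\varrho\Big)\le C\delta\Big(2^{-j/2}+\frac1{\log n}\Big). \tag{17}$$

*Step 4: comparison.* Let $\xi,\xi'$ be independent and uniform on $\{0,1\}^N$. For fixed $j$, put $\xi''=(\xi_1',\dots,\xi_j',\xi_{j+1},\dots,\xi_N)$. This vector is uniform and independent of $g_j^\xi$. Hence

$$EA_{\xi''}(g_j^\xi)=EA_{\xi'}(g_j^\xi).$$

Apply (17) to the pair $\xi,\xi''$, and sum over $j\le N$:

$$\Big|E\sum_jA_\xi(g_j^\xi)-E\sum_jA_{\xi'}(g_j^\xi)\Big|\le C\delta.$$

By (16), this implies $|\operatorname{Cov}(U(\xi),1/W(\xi))|\le C\delta$.

On the other hand, changing $\xi_j$ from 0 to 1 lowers $1/W$ by at least $\varepsilon h_{-j}^\beta/4$. Thus $\operatorname{Cov}(\xi_j,1/W(\xi))\le-\varepsilon h_{-j}^\beta/16$, and

$$-\operatorname{Cov}\Big(U(\xi),\frac1{W(\xi)}\Big)\ge\frac{\varepsilon^2}{16}\sum_{j=1}^N(h_jh_{-j})^\beta=\frac{\varepsilon^2}{16}Nn^{-2\beta/(2\beta+1)}.$$

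Therefore $\delta\ge cr_n$. □

**Proof of Theorem 4(b).** Let $\ell=c_2h$, where $c_2$ is small. Take the two states $\mathsf s=(1,0)$ and $\mathsf s'=(1,\varepsilon\ell^\beta\chi_1(\cdot/\ell))$, and put $g=p_{\mathsf s'}-p_{\mathsf s}$. Since $h\le H_n$, Lemma 3 applies, and (11) gives $\|g\|_*\le C\ell^{\beta+1/2}\le\varrho$.

By (12) and the Cauchy-Schwarz inequality,

$$|A_{\mathsf s}(g)|\le C(C_1/h)^{1/2}\|g\|_*\le C(C_1c_2)^{1/2}\ell^\beta.$$

For small $c_2$ this is at most $\varepsilon\ell^\beta/2$. Lemma 3(i) then gives $4\delta\ge\varepsilon\ell^\beta/2$. □

**Proof of the lower bound in Theorem 2.** The summands of $S_n$ have variance at most $C/h$. Theorem 4(b) therefore gives the term $h^\beta$.

For the other term, take $\ell=H_n$ and the two flat states

$$\mathsf s=(1,0),\qquad\mathsf s'=(1+\varepsilon\ell^\beta\chi_2(\cdot/\ell),0).$$

Lemma 3 applies, and their distance is at most $\varrho/2$ if $\varepsilon$ is small.

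Under every assignment of these states, $v=w$, while $\alpha$ and $I_{x,h}$ stay the same. Let $Q_h$ be the function $I_{x,h}/G$ centred under $q_0$. It is uniformly bounded. Its variance stays bounded away from zero, since $I_{x,h}\to I_x$ uniformly and $I_x(Y)$ takes both signs.

Let $g$ be a multiple of $k_h(-z)Q_h(y)q_0(y,t)$ with $\|g\|_*=\varrho/2$. Then $|g|\le C\varrho h^{-1/2}q_0\le q_0/2$. From (3) and (12),

$$|A_{\mathsf s}(g)|\ge c\varrho h^{-1/2},\qquad A_{\mathsf s'}(g)=\frac{A_{\mathsf s}(g)}{1+\varepsilon H_n^\beta}.$$

Lemma 3(ii) gives $\delta\ge cH_n^\beta\varrho h^{-1/2}$, as required. □

## 5. Conclusion and discussion

The remainder stated by ASB is too small for their linear term, which ignores the estimation of the truncation law. It is nevertheless larger than what another estimator and another linear term can achieve. Over the class considered here, the optimum for two derivatives is $n^{-4/5}\log n$. Knowing the error law and the truncation law does not improve it.

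The smallest remainder is paid for in variance, and Corollary 3.2.1 gives the exact trade-off. For $\beta=2$, the bandwidth $h\asymp n^{-2/5}$ attains the optimal remainder, with a linear term of standard deviation $O(n^{-3/10})$ rather than $O(n^{-2/5})$.

Our estimator uses the smoothness and the constants of the class, and we have not studied its finite sample behaviour. Adaptation to $\beta$, sharp constants, and the case where $Y$ and $T$ share their lower endpoint are not treated here.

## References

Akritas MG, Van Keilegom I (2001). "Non-Parametric Estimation of the Residual Distribution." *Scandinavian Journal of Statistics*, **28**, 549–567.

Aliouche S, Sadki O, Benseradj H (2026). "Asymptotic Properties of the Location-Scale Regression Estimators for Left Truncated Data." *Austrian Journal of Statistics*, **55**, 153–186.

Bahadur RR (1964). "On Fisher's Bound for Asymptotic Variances." *The Annals of Mathematical Statistics*, **35**, 1545–1552.

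Bony JM (1981). "Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires." *Annales Scientifiques de l'École Normale Supérieure*, **14**, 209–246.

Bousquet O (2002). "A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes." *Comptes Rendus Mathématique*, **334**, 495–500.

Derumigny A, Schmidt-Hieber J (2023). "On Lower Bounds for the Bias-Variance Trade-Off." *The Annals of Statistics*, **51**, 1510–1533.

Duttweiler DL (1973). "The Mean-Square Error of Bahadur's Order-Statistic Approximation." *The Annals of Statistics*, **1**, 446–453.

Kiefer J (1967). "On Bahadur's Representation of Sample Quantiles." *The Annals of Mathematical Statistics*, **38**, 1323–1342.

Klaassen CAJ (1987). "Consistent Estimation of the Influence Function of Locally Asymptotically Linear Estimators." *The Annals of Statistics*, **15**, 1548–1562.

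Kong E, Linton O, Xia Y (2010). "Uniform Bahadur Representation for Local Polynomial Estimates of M-Regression and Its Application to the Additive Model." *Econometric Theory*, **26**, 1529–1564.

Lemdani M, Ould-Saïd E, Poulin N (2009). "Asymptotic Properties of a Conditional Quantile Estimator with Randomly Truncated Data." *Journal of Multivariate Analysis*, **100**, 546–559.

Low MG (1995). "Bias-Variance Tradeoffs in Functional Estimation Problems." *The Annals of Statistics*, **23**, 824–835.

Lynden-Bell D (1971). "A Method of Allowing for Known Observational Selection in Small Samples Applied to 3CR Quasars." *Monthly Notices of the Royal Astronomical Society*, **155**, 95–118.

Ould-Saïd E, Lemdani M (2006). "Asymptotic Properties of a Nonparametric Regression Function Estimator with Randomly Truncated Data." *Annals of the Institute of Statistical Mathematics*, **58**, 357–378.

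Robins J, Li L, Tchetgen E, van der Vaart A (2008). "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals." *IMS Collections*, **2**, 335–421.

Smolyak SA (1963). "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions." *Soviet Mathematics Doklady*, **4**, 240–243.

Stone CJ (1982). "Optimal Global Rates of Convergence for Nonparametric Regression." *The Annals of Statistics*, **10**, 1040–1053.

Stute W (1993). "Almost Sure Representations of the Product-Limit Estimator for Truncated Data." *The Annals of Statistics*, **21**, 146–156.

Van Keilegom I, Akritas MG (1999). "Transfer of Tail Information in Censored Regression Models." *The Annals of Statistics*, **27**, 1745–1784.
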